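\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{a4wide}
\usepackage{bm}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\text{E}}
\newcommand{\dd}{\,\text{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{No divergence solves Neyman-Scott with Cauchy errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Neyman-Scott problem asks for a common scale to be estimated jointly with
a growing number of locations. For normal errors, Brand obtained a consistent,
invariant Bayes estimator by taking the reverse Kullback-Leibler divergence
(RKL) as the loss. We ask whether every error law has a divergence that does
the same, and show that the Cauchy law has none. Under a single proper prior,
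whose posterior for the scale is consistent, every loss that obeys the
data-processing inequality fails, even if it may change with the sample size.
In the other direction, we construct one divergence that succeeds for normal,
Laplace, logistic and all exponential power errors, whereas RKL fails already
for Laplace errors. We also show that Cauchy is the only Student law that has no
solution at any number of observations per location.
\end{abstract}

\begin{keyword}
Neyman-Scott \sep Bayes estimation \sep invariance \sep data processing \sep
Cauchy distribution \sep majorisation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Neyman and Scott \cite{NS} observed that when each of many normal samples of
fixed size has its own mean, maximum likelihood does not recover their common
variance. A standard remedy is to eliminate the means, by conditioning,
integration or reduction to a maximal invariant. (See \cite{Lancaster} for a
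review and \cite{Zhang} for a recent treatment with non-normal errors.)
Dowe et al.\ \cite{Dowe} asked for more: an estimate of all parameters
jointly, invariant to the representation of the problem, whose variance
component is consistent. Minimum message length (MML) was proposed for this
purpose, but its consistency depends on the prior \cite{BrandMML}.

The usual way to obtain an invariant Bayes estimator is to let the loss be a
divergence between the true and the estimated distribution of the data
\cite{Robert,BJ}. Brand \cite{Brand} found that the reverse Kullback-Leibler
divergence, RKL, gives a consistent variance estimate in the normal
Neyman-Scott problem, although the forward divergence does not. He attributed
this to properties of the loss that should extend to other problems, and asked
whether other invariant choices do better still. Vehtari \cite{Vehtari} later
observed that RKL reproduces unbiased estimates in several standard models.

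This raises a question. If the errors are not normal, but have some other known
law, is there always a divergence that does what RKL does for the normal law?

We show that there is not. With Cauchy errors, every loss that satisfies the
data-processing inequality fails (Theorem~\ref{T:cauchy} and its corollaries).
This class contains all $f$-divergences and R\'enyi divergences, and every
increasing function of any collection of them. The counterexample uses
independent normal priors on the locations, or the usual flat prior when there
are two observations per location. The scale is known to lie in a short
interval, and its posterior is consistent. Nevertheless, for every strictly
increasing divergence, the Bayes estimate converges to the upper end of the
interval, whatever the true scale.

Many other error laws do admit a solution. One divergence works whenever
$-\log p$, where $p$ is the error density, grows like a power
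(Theorem~\ref{T:light}). Another works for symmetric laws with polynomial
tails, given enough observations per location and a non-degeneracy condition
(Theorem~\ref{T:heavy}). Among Student laws, that condition excludes
exactly the Cauchy law.

The closest negative results we know are those of Louis \cite{Louis} and Ghosh
\cite{Ghosh}, who showed that under quadratic loss the joint Bayes estimate of
many parameters misrepresents their spread. Those results concern one loss.
To treat all losses together we compare estimates by stochastic domination, an
idea used by Hwang \cite{Hwang} for increasing functions of Euclidean error.
We also rely on the M\"obius invariance of the Cauchy family \cite{McCullagh},
from which Nielsen and Okamura \cite{NO} deduced that $f$-divergences between
two univariate Cauchy laws are increasing functions of their hyperbolic
distance. We extend this to products, where every divergence turns out to be
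Schur-convex in the distances.

\section{Definitions}

\subsection{The Neyman-Scott problem}

\begin{defi}
Let $p$ be a positive, continuous probability density on $\setR$, and let
$J\ge2$. The \emph{Neyman-Scott problem} $\text{NS}(p,J)$ is that of estimating
$\theta=(\sigma,\mu_1,\ldots,\mu_N)$ from
\[
x_{nj}=\mu_n+\sigma z_{nj},\qquad n=1,\ldots,N,\quad j=1,\ldots,J,
\]
where the $z_{nj}$ are independent with density $p$. The parameter space is
$\Theta=I\times\setR^N$, for an interval $I$ that is closed in $(0,\infty)$.
\end{defi}

We write $f_\theta$ for the distribution of the whole observation $x$, and for
its density. Limits are taken as $N\to\infty$ with $J$ fixed.

\subsection{Divergences and Bayes estimates}

\begin{defi}
A \emph{divergence} assigns a value $D(P,Q)\in[0,\infty]$ to each ordered pair
of distributions on a common standard Borel space, in such a way that
\[
D(KP,KQ)\le D(P,Q)
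\]
for every Markov kernel $K$. A \emph{Bayes estimate} for $D$ is a minimiser over
$\theta'\in\Theta$ of the posterior risk
\[
R(\theta')\defeq\E\left(D(f_{\boldsymbol{\theta}},f_{\theta'})\,\middle|\,x\right).
\]
\end{defi}

We assume that the loss is measurable, but not that it is continuous, convex or
additive. Applying the inequality to a bijection and its inverse shows that
Bayes estimates are invariant to the representation of the observation. They
are clearly invariant to that of the parameter. RKL is the case
$D(P,Q)=D_{\text{KL}}(Q\|P)$.

\subsection{Consistency}

A loss cannot be expected to repair a misleading posterior. For normal errors,
\cite[Lemma~3]{Brand} gives
\begin{equation}\label{Eq:rkl}
\hat\sigma^2_{\text{RKL}}=1/\E(\boldsymbol{\sigma}^{-2}|x).
\end{equation}
Under the improper prior $\sigma^{-N-1}$ this equals the maximum likelihood
estimate, so the claim of consistency for all priors in \cite{Brand} needs some
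qualification. We use the following criterion, in which the prior is correct.

\begin{defi}\label{D:solve}
A sequence of divergences $D_N$ \emph{solves} $\text{NS}(p,J)$ if the following
holds for every compact $I$ and every sequence of proper priors on
$I\times\setR^N$. When $\theta$ is drawn from the prior and $x$ from $f_\theta$,
then for each $\gamma>0$, with probability tending to $1$, Bayes estimates for
$D_N$ exist and all satisfy $|\hat\sigma-\sigma|<\gamma$.
\end{defi}

In this setting the posterior always learns $\sigma$. Let $\tilde\sigma$ be the
sample median of the $|x_{n1}-x_{n2}|$, divided by the median of the
distribution of $|z_{11}-z_{12}|$.

\begin{lemma}\label{L:post}
We have $\tilde\sigma/\sigma\to1$ in probability, uniformly in $\theta$. Under
any sequence of proper priors and for each $\gamma>0$,
$\Pr(|\log(\boldsymbol{\sigma}/\tilde\sigma)|>\gamma\,|\,x)\to0$ in probability.
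\end{lemma}

\begin{proof}
The law of $\tilde\sigma/\sigma$ does not depend on $\theta$, and sample medians
are consistent. The posterior probability in the second claim has as its
expectation the unconditional probability of the same event.
\end{proof}

By \eqref{Eq:rkl} and Lemma~\ref{L:post}, RKL solves the normal problem.

\section{Divergences between Cauchy likelihoods}

In this section and the next, $p(z)=1/(\pi(1+z^2))$. For $\theta=(e^s,\mu)$ and
$\theta'=(e^t,\mu')$, put $r_n=|\mu_n-\mu'_n|$, and define the vector
$d=d^t(s,r)\in[0,\infty)^N$ by
\begin{equation}\label{Eq:dist}
\cosh d_n=\cosh(s-t)+\tfrac12r_n^2e^{-s-t}.
\end{equation}
Thus $d_n$ is the hyperbolic distance between $\mu_n+ie^s$ and $\mu'_n+ie^t$ in
the upper half-plane.

We write $d\prec_w d'$ (weak majorisation) if, for each $k$, the sum of the $k$
largest entries of $d$ is at most the corresponding sum for $d'$.

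\begin{lemma}\label{L:schur}
For every divergence $D$ there is a function $\Phi$ on $[0,\infty)^N$ such that
$D(f_\theta,f_{\theta'})=\Phi(d)$, and $\Phi(d)\le\Phi(d')$ whenever
$d\prec_w d'$.
\end{lemma}

The proof establishes a hyperbolic analogue of an inequality of Marshall and
Proschan \cite{MP} for weighted sums of exchangeable variables.

\begin{proof}
For a scalar $d\ge0$, let $Q_d$ be the Cauchy law with centre $0$ and scale
$e^d$. A real M\"obius transformation of a Cauchy variable acts in the same way
on its complex parameter \cite{McCullagh}. Any pair of Cauchy laws at distance
$d$ can therefore be mapped invertibly to $(Q_0,Q_d)$. Doing so in each
coordinate gives the first claim, with
$\Phi(d)=D(Q_0^{NJ},\bigotimes_nQ_{d_n}^J)$.

Let $\Lambda_d=e^d(1+x^2)/(e^{2d}+x^2)$, with $x\sim Q_0$, be the likelihood
ratio of $(Q_0,Q_d)$. Blackwell's theorem \cite{Blackwell} says that one pair
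of equivalent distributions is the image of another under a Markov kernel if,
for all $k>0$, its value of $\E(\Lambda-k)_+$ is no larger, where $\Lambda$ is
the likelihood ratio under the first distribution of the pair. Moreover, a
symmetric function respects $\prec_w$ if it is nondecreasing in each coordinate
and does not decrease when two coordinates are moved apart with their sum fixed
\cite[Ch.~3.A]{MOA}. Repeating each coordinate $J$ times preserves $\prec_w$.
After conditioning on all factors of the likelihood ratio but two, it therefore
suffices to show that
\[
F(d_1,d_2)\defeq\E(\Lambda_{d_1}\Lambda_{d_2}-e^w)_+,
\]
with independent factors, satisfies $\partial_1F\ge\partial_2F\ge0$ for
$d_1\ge d_2>0$ and all real $w$.

For $|y|<d$, put
\begin{equation}\label{Eq:a}
a_d(y)\defeq\frac{\cosh d-\cosh y}{\sinh d}
=\frac{2}{\coth\frac{d-y}{2}+\coth\frac{d+y}{2}}.
\end{equation}
Substituting $x=\tan(\phi/2)$ gives $1/\Lambda_d=\cosh d+\sinh d\cos\phi$ with
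$\phi$ uniform. Hence $\log\Lambda_d$ has density
\[
\frac{e^{-y/2}}{\pi\sqrt{2a_d(y)\sinh d}},\qquad |y|<d.
\]
Next, $\E(\Lambda_d-e^y)_+$ is the maximum over $x_0$ of
$Q_d(|x|>x_0)-e^yQ_0(|x|>x_0)$. For $|y|<d$ this is attained at
$x_0^2=e^d(e^{d+y}-1)/(e^d-e^y)$, and differentiating with $x_0$ held fixed
gives
\[
\frac{\partial}{\partial d}\E(\Lambda_d-e^y)_+
=\frac2\pi\,\frac{e^dx_0}{e^{2d}+x_0^2}
=\frac{e^{y/2}}{\pi}\sqrt{\frac{2a_d(y)}{\sinh d}}.
\]
For $|y|\ge d$ the derivative is zero. It is thus bounded and continuous, so
$F$ is continuously differentiable.

Let $U_1=(w-d_1,w+d_1)$, $U_2=(-d_2,d_2)$ and $U=U_1\cap U_2$. Conditioning on
one factor at a time yields
\[
\partial_1F=c\int_U\sqrt{\frac{a_{d_1}(w-y)}{a_{d_2}(y)}}\dd y,\qquad
\partial_2F=c\int_U\sqrt{\frac{a_{d_2}(y)}{a_{d_1}(w-y)}}\dd y,
\]
with the same constant $c=e^{w/2}/(\pi^2\sqrt{\sinh d_1\sinh d_2})$.

If $U$ is empty, both vanish. Otherwise, let $y\mapsto y^*$ be reflection in the
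midpoint of $U$. Since $U_2$ is no longer than $U_1$, its reflection is
contained in $U_1$. By \eqref{Eq:a}, $a_{d_1}(w-y)$ and $a_{d_2}(y^*)$ are the
same symmetric, increasing function of the distances from $y$ to the endpoints
of $U_1$ and of the reflected $U_2$, respectively. So
$a_{d_1}(w-y)\ge a_{d_2}(y^*)$ on $U$. Using this at both $y$ and $y^*$,
\[
\frac{a_{d_1}(w-y)}{a_{d_2}(y)}\ge\frac{a_{d_2}(y^*)}{a_{d_1}(w-y^*)}.
\]
Taking square roots and integrating gives $\partial_1F\ge\partial_2F$.
\end{proof}

Call $D$ \emph{strict} if $\Phi(d)<\Phi(d')$ whenever $d_n<d'_n$ for all $n$.
For such $d$ and $d'$ the two likelihood ratios are bounded, comparable in
convex order and different in law. Therefore every $f$-divergence with strictly
convex $f$ is strict, and so is every R\'enyi divergence of finite positive
order.

\section{Inconsistency under Cauchy errors}

\begin{defi}
Given $x$, the estimate $\theta''$ \emph{dominates} $\theta'$ if, for every
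divergence $D$ and every $c$,
\[
\Pr\left(D(f_{\boldsymbol{\theta}},f_{\theta''})\le c\,\middle|\,x\right)\ge
\Pr\left(D(f_{\boldsymbol{\theta}},f_{\theta'})\le c\,\middle|\,x\right).
\]
\end{defi}

In particular, $R(\theta'')\le R(\theta')$ for all divergences at once.

We use the following priors. The scale has a continuous, positive density on a
compact interval $I=[1,\sigma_+]$. Independently, the $\mu_n$ are independent
$\mathcal{N}(0,\omega^2)$, where $\omega=\infty$ stands for the flat prior. The
data are generated with a fixed scale $\sigma_0\in I$. The true locations are
drawn from the prior if $\omega<\infty$, and are arbitrary if $\omega=\infty$.

\begin{thm}\label{T:cauchy}
Suppose that either $J=2$ and $0<\omega\le\infty$, or $J\ge2$ and
$0<\omega\le1/(4J)$. There is a $\sigma_*>1$, depending only on $J$ and
$\omega$, with the following property. Let $\sigma_0\le\sigma_*$ and
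$1\le a<b\le\min(\sigma_*,\sigma_+)$. Then almost surely, for all large $N$,
every estimate with scale at most $a$ is dominated by an estimate with scale
$b$.
\end{thm}

The reason to expect this is that a set of constant scale is a horocycle of the
hyperbolic plane. The posterior of each $\mu_n+i\sigma$ stays spread along a
horocycle, and the centre of such a distribution lies above it. The difficulty
is that a divergence need not respond to the bulk of the posterior. Total
variation, for example, is nearly constant there, and its Bayes estimates can be
decided by exponentially unlikely events. The proof must therefore cover every
level $c$.

To begin, we restrict the location estimates that need to be considered.
Throughout, $\varepsilon_0=\log\sigma_*\le1/10$, and $C$ denotes constants that
depend only on $J$ and $\omega$. In the coordinates $s=\log\sigma$ and $\mu$, the
posterior density is proportional to
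\[
h(s)\prod_nq_n(s,\mu_n)g(\mu_n),\qquad
q_n(s,m)=\prod_j\frac{e^s}{e^{2s}+(x_{nj}-m)^2},\qquad
g(m)=e^{-m^2/(2\omega^2)},
\]
where $h$ is the prior density of $s$. Since $s\ge0$,
\begin{equation}\label{Eq:scores}
|\partial_m\log q_n|\le J,\qquad
\partial_s\log q_n=\sum_j\psi\left((x_{nj}-m)e^{-s}\right),\qquad
\psi(z)\defeq\frac{z^2-1}{z^2+1}.
\end{equation}
Note that $|\psi|\le1$, $|\psi'|\le2$, $|z\psi'(z)|\le1$ and $\E\psi(z_{11})=0$.

Let $I_n=[\min_jx_{nj},\max_jx_{nj}]$ if $\omega=\infty$, and
$I_n=[-J\omega^2,J\omega^2]$ otherwise. Call $\mu'$ \emph{central} if
$\mu'_n\in I_n$ for every $n$.

\begin{lemma}\label{L:central}
Every estimate is dominated by one with the same scale and central locations.
Under the hypotheses of Theorem~\ref{T:cauchy}, almost surely, for all large $N$
and all central $\mu'$,
\begin{equation}\label{Eq:data}
\frac1N\sum_n\log(1+Y_n)\le C,\qquad
\Psi\defeq\frac1N\sum_{n,j}\psi\left(\frac{x_{nj}-\mu'_n}{\sigma_0}\right)\ge-\frac34,
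\end{equation}
where $Y_n=\max_j|x_{nj}-\mu'_n|$.
\end{lemma}

\begin{proof}
Given $s$ and $x$, the $\mu_n$ are independent with densities proportional to
$q_ng$. If $m\ge\max I_n$ and $r>0$, this density is no larger at $m+r$ than at
$m-r$. For $\omega=\infty$ this holds factor by factor. Otherwise, the logarithm
of the ratio is at most $2Jr-2mr/\omega^2\le0$. So the probability of
$[m-r,m+r]$ is nonincreasing in $m\ge\max I_n$, and symmetrically on the other
side. Projecting each $\mu'_n$ onto $I_n$ therefore makes the independent
variables $r_n$ stochastically smaller. The first claim now follows from
\eqref{Eq:dist} and Lemma~\ref{L:schur}.

Let $\mu^0_n$ be the true locations. For central $\mu'$, $Y_n$ is at most
$2\sigma_0\max_j|z_{nj}|$ if $\omega=\infty$, and at most
$|\mu_n^0|+J\omega^2+\sigma_0\max_j|z_{nj}|$ otherwise. The strong law gives the
first bound in \eqref{Eq:data}.

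If $\omega\le1/(4J)$, each term of $\Psi$ is at least
$\psi(z_{nj})-2(|\mu_n^0|+J\omega^2)$. So $\Psi$ has a lower bound, free of
$\mu'$, whose limit is at least $-2J(\omega+J\omega^2)\ge-5/8$.

If $J=2$, put $T=|z_{n1}-z_{n2}|/2$. Then $T=\tan\phi$ with $\phi$ uniform on
$(0,\pi/2)$. The sum over $j$ in $\Psi$ is at least $2-2k(T)$, where
\[
k(T)=\max_m\sum_\pm\frac1{1+(m\pm T)^2}
=\max_{y\ge1+T^2}\frac{2}{y-4T^2+4T^2(1+T^2)/y},
\]
by the substitution $y=1+T^2+m^2$. The maximum is $2\cos^2\phi$ for
$\phi\le\pi/6$, and $(1+1/\sin\phi)/2$ otherwise. Integrating,
\[
\E\left(2-2k(T)\right)=\frac23-\frac{\sqrt3+2\log(2+\sqrt3)}{\pi}=-0.723\ldots>-\frac34,
\]
and the strong law applies again.
\end{proof}

From now on we compare $(e^t,\mu')$ with $(e^\varepsilon,\mu')$, where $\mu'$ is
central, \eqref{Eq:data} holds, and
\[
\varepsilon=\log b\le\varepsilon_0,\qquad t\ge0,\qquad
\eta\defeq\varepsilon-t\ge\eta_0\defeq\log(b/a).
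\]
The next lemma shows that the larger scale is better, with room to spare, unless
many location errors are small. Define the nondecreasing function
\[
\chi(y)\defeq\tfrac18\min(y,1)-2\sqrt{\varepsilon_0}-\mathbf{1}\{y\le\sqrt{\varepsilon_0}\},
\]
and let $G=\{r\in(0,\infty)^N:\sum_n\chi(r_n)\ge0\}$. We disregard the null
event that some $r_n$ is zero.

\begin{lemma}\label{L:good}
If $s\in[0,\varepsilon]$ and $r\in G$, then
$d^\varepsilon(s,r)\prec_wd^t(s,e^{-\eta/4}r)$.
\end{lemma}

\begin{proof}
Join the two vectors by the path $d(u)=d^u(s,e^{-(\varepsilon-u)/4}r)$, for
$t\le u\le\varepsilon$. Then $\cosh d_n=\cosh(u-s)+v_n$, where
$v_n=\frac12r_n^2e^{-s-(\varepsilon+u)/2}\ge r_n^2/4$, and the derivative in $u$
is
\begin{equation}\label{Eq:ddot}
\dot d_n=\frac{\sinh(u-s)-v_n/2}{\sinh d_n}.
\end{equation}

We claim that $\dot d_n\le-\chi(r_n)$. Since $d_n\ge|u-s|$, we always have
$\dot d_n\le1$, which settles the case $r_n\le\sqrt{\varepsilon_0}$. Otherwise
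$v_n\ge\varepsilon_0/4$, and
\[
\sinh^2d_n=\sinh^2(u-s)+2v_n\cosh(u-s)+v_n^2
\]
lies between $\varepsilon_0/2$ and $3v_n+v_n^2$. Hence
\[
\dot d_n\le\frac{\sinh\varepsilon_0}{\sqrt{\varepsilon_0/2}}
-\frac12\sqrt{\frac{v_n}{3+v_n}}
\le2\sqrt{\varepsilon_0}-\tfrac18\min(r_n,1),
\]
as claimed. It follows that $\sum_n\dot d_n\le0$.

Order the indices by decreasing $r_n$. This also orders the $d_n$ decreasingly,
for every $u$. The numerators in \eqref{Eq:ddot} are nondecreasing in this
order, so the partial sums of the $\dot d_n$ first fall and then rise. As the
full sum is nonpositive, all partial sums are. Integrating over $u$ proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cauchy}]
Fix $D$ and $c$, and let $S=\{d:\Phi(d)\le c\}$. By Lemma~\ref{L:schur}, $S$ is
closed downwards under $\prec_w$. We must show that $d^\varepsilon\in S$ has at
least the posterior probability of $d^t\in S$.

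Where $s>\varepsilon$, \eqref{Eq:dist} gives $d_n^\varepsilon<d_n^t$ for every
$n$. It is therefore enough to prove $\Pr(A|x)\le\Pr(B|x)$ for
\[
A=\{s\le\varepsilon,\ d^t(s,r)\in S\},\qquad
B=\{s\le\varepsilon,\ d^\varepsilon(s,r)\in S\}.
\]
For $s\le\varepsilon$ we have
\begin{equation}\label{Eq:dbounds}
\tfrac12\min(r_n,1)\le d_n^t\le\varepsilon_0+r_n.
\end{equation}
The lower bound follows from $2\sinh(d^t_n/2)\ge e^{-\varepsilon}r_n$, and the
upper bound from the triangle inequality.

We use a constant $\rho\in(0,1/2]$, and require $16\sqrt{\varepsilon_0}\le\rho$.
The value of $\rho$ is chosen in Case~1, and that of $\varepsilon_0$ in Case~2.
Both depend only on $J$ and $\omega$.

\medskip\noindent\emph{Case 1: $(3\rho,\ldots,3\rho)\notin S$.}
Every vector in $S$ then has mean below $3\rho$. By \eqref{Eq:dbounds},
\[
\bar r\defeq\frac1N\sum_n\min(r_n,1)\le6\rho\quad\text{on }A.
\]
We construct a map $(s,\mu)\mapsto(s^*,\mu^*)$ from $A$ to $B$ that expands
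posterior probability. Put
\[
s^*=\begin{cases}
s+\eta,&s\le t,\\
\varepsilon-(s-t)/(4J+2),&t<s\le\varepsilon.
\end{cases}
\]
Then $s^*\in[0,\varepsilon]$, $|s^*-\varepsilon|\le|s-t|$, and $\Delta=s^*-s$
lies in $[-\eta/(4J+2),\eta]$. Let
$\lambda=e^{(\eta+\Delta)/2}\in[1,e^\eta]$. Obtain $\mu_n^*$ by moving $\mu_n$
away from $\mu'_n$ through the distance
\[
(\lambda-1)\max\{0,\min(r_n,2-r_n)\}.
\]
The new errors satisfy $r_n^*\le\lambda r_n$, so
$r_n^{*2}e^{-s^*-\varepsilon}\le r_n^2e^{-s-t}$. By \eqref{Eq:dist},
$d^\varepsilon(s^*,r^*)\le d^t(s,r)$ in every coordinate, and the map sends $A$
into $B$.

The map is injective on each of the pieces $s\le t$ and $s>t$. The derivative of
$\mu_n^*$ in $\mu_n$ is $\lambda$ when $r_n<1$. It is at least
$2-\lambda\ge\lambda^{-2}$ for the other indices, of which there are at most
$N\bar r$. The Jacobian is therefore at least $\lambda^{N(1-3\bar r)}/(4J+2)$ in
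absolute value.

To compare densities, first change $s$. Each term of $\partial_s\log q_n$ in
\eqref{Eq:scores} is within $2\min(r_n,1)+\varepsilon_0$ of the corresponding
term of $\Psi$. So the change in $\sum_n\log q_n$ is at least
\[
N\Delta\Psi-N\eta J(2\bar r+\varepsilon_0).
\]
Then change $\mu$. A coordinate that moves does so by at most
$2\eta\min(r_n,1)$, and inside $[\mu'_n-2,\mu'_n+2]$. There $\log(q_ng)$ has
slope at most $2J+2/\omega^2$ in absolute value, so this step costs at most
$CN\eta\bar r$.

Since $-3/4\le\Psi\le J$, we have $(\eta+\Delta)/2+\Delta\Psi\ge\eta/4$ over the
whole range of $\Delta$. The logarithm of the Jacobian times the density ratio
is thus at least
\[
N\eta\left(\tfrac14-C(\rho+\varepsilon_0)\right)-\log\frac{(4J+2)\max h}{\min h}.
\]
Choose $\rho$ with $2C\rho\le1/8$. As $\varepsilon_0\le\rho$ and $\eta\ge\eta_0$,
this expression exceeds $\log2$ for large $N$. Each of the two pieces of $A$ then
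has at most half the probability of $B$, as required.

\medskip\noindent\emph{Case 2: $(3\rho,\ldots,3\rho)\in S$.}
Here we compare $A$ and $B$ at each fixed $s\in[0,\varepsilon]$. Let $P$ be the
law of $r$ given $s$ and $x$, which is a product measure. Regard $A$ and $B$ as
sets of values of $r$. Both are decreasing sets, and $(0,2\rho]^N\subseteq A$ by
\eqref{Eq:dbounds}. By Lemma~\ref{L:good},
\begin{equation}\label{Eq:slack}
r\in G\ \text{ and }\ e^{-\eta/4}r\in A\quad\Longrightarrow\quad r\in B.
\end{equation}
In particular, $A\cap G\subseteq B$. We will show that
$P(A\setminus B)\le P(B\setminus A)$ by comparing both sides with $P(B^c)$.

We first bound the density $p_n$ of $r_n$. The values $q_n(s,\mu'_n\pm y)$ are
within a factor $C(1+Y_n)^{2J}$ of $(1+y)^{-2J}$. The function
$g(\mu'_n+y)+g(\mu'_n-y)$ is constant if $\omega=\infty$. Otherwise it lies
between $1/C$ and $2$ on $[0,J\omega^2+1]$, and decreases afterwards. Hence
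there are nonincreasing positive functions $\gamma_n$, equal to $1$ on $[0,1]$,
such that after normalisation
\begin{equation}\label{Eq:dens}
\frac{\gamma_n(y)}{w_n(1+y)^2}\le p_n(y)\le\frac{w_n\gamma_n(y)}{(1+y)^2},
\qquad w_n=C(1+Y_n)^{4J}\ge1.
\end{equation}
By \eqref{Eq:data}, $\prod_nw_n\le W^N$ for some $W$ depending only on $J$ and
$\omega$.

Harris's inequality \cite{Harris} states that increasing sets are nonnegatively
correlated under a product measure. Both $B^c$ and $G$ are increasing, and
$A\setminus B\subseteq B^c\cap G^c$. For any $\kappa>0$, Markov's inequality and
\eqref{Eq:dens} therefore give
\begin{equation}\label{Eq:loss}
P(A\setminus B)\le P(B^c)P(G^c)\le P(B^c)(W\xi)^N,\qquad
\xi\defeq\int_0^\infty\frac{e^{-\kappa\chi(y)}}{(1+y)^2}\dd y.
\end{equation}
By dominated convergence, $\xi$ can be made arbitrarily small by choosing first
$\kappa$ large and then $\varepsilon_0$ small.

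For the other side, let $P_k$ be $P$ conditioned on
\[
H_k=[\rho,\infty)^k\times[\rho,2\rho]^{N-k},\qquad k=0,\ldots,N.
\]
These sets lie in $G$, because $16\sqrt{\varepsilon_0}\le\rho$. By
\eqref{Eq:dens}, each has probability at least $(\rho/4W)^N$. Using
$A\cap G\subseteq B$ and Harris's inequality again,
\begin{equation}\label{Eq:ends}
P_0(A^c)=0,\qquad P_N(A^c)\ge P_N(B^c)\ge P(B^c).
\end{equation}

The coordinates other than $r_k$ have the same law under $P_k$ and $P_{k-1}$.
Fix them. If the resulting section of $A$ contains all of $[\rho,\infty)$, or
none of it, it contributes nothing to $P_k(A^c)-P_{k-1}(A^c)$. Otherwise it has
a finite upper endpoint $y\ge\rho$. Put $y'=e^{\eta/4}y$. By \eqref{Eq:slack},
every $r_k\in(y,y')$ gives a point of $B\setminus A$. By \eqref{Eq:dens},
\[
P(r_k>y')\le\frac{w_k\gamma_k(y')}{1+y'},\qquad
P(y<r_k<y')\ge\frac{\gamma_k(y')}{w_k(1+y')}\cdot\frac{y'-y}{1+y}.
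\]
Since $(y'-y)/(1+y)\ge\eta\rho/8$, it follows that
\[
P(r_k>y)\le\frac{9w_k^2}{\eta\rho}P(y<r_k<y').
\]
Dividing by $P(r_k\ge\rho)$ and integrating over the other coordinates,
\[
P_k(A^c)-P_{k-1}(A^c)\le\frac{9w_k^2}{\eta\rho}P_k(B\setminus A)
\le\frac{9}{\eta_0\rho}\left(\frac{4W^3}{\rho}\right)^NP(B\setminus A).
\]
Summing over $k$ and applying \eqref{Eq:ends} and \eqref{Eq:loss}, we obtain
\[
P(A\setminus B)\le\frac{9N}{\eta_0\rho}\left(\frac{4W^4\xi}{\rho}\right)^NP(B\setminus A).
\]
Choose $\kappa$ and $\varepsilon_0$ so that $4W^4\xi/\rho\le1/2$. Then
$P(A)\le P(B)$ for large $N$, and integrating over $s$ completes this case.

\medskip
In neither case does the threshold for $N$ depend on $S$, $s$, $t$ or $\mu'$.
Together with Lemma~\ref{L:central}, this proves the theorem.
\end{proof}

\begin{cor}\label{C:none}
For Cauchy errors and any $J\ge2$, no sequence of divergences solves
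$\text{NS}(p,J)$.

Moreover, in the setting of Theorem~\ref{T:cauchy} with $\sigma_+\le\sigma_*$,
let the $D_N$ be strict. Then, for every $\sigma_0\in I$, almost surely every
sequence of Bayes estimates of finite risk satisfies $\hat\sigma\to\sigma_+$.
\end{cor}

\begin{proof}
Take $\omega=1/(4J)$, $I=[1,\sigma_*]$ and $1<a<b<\sigma_*$. Almost surely, for
large $N$, if any Bayes estimate exists then one has $\hat\sigma>a$. But
$\sigma<(1+a)/2$ has positive prior probability, so the first claim follows.

For the second, take any $1\le a<b<\sigma_+$. For central $\mu'$, raising the
scale from $\sigma'\le a$ to $b$ does not increase the part of the risk that
comes from $s\le\varepsilon$, by the proof of the theorem. It strictly decreases
the loss on $s>\varepsilon$, which has positive posterior probability. So
eventually $\hat\sigma>a$, and $a$ can be taken arbitrarily close to $\sigma_+$.
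\end{proof}

For $J=2$ and the flat prior, the posterior of $\sigma$ is just that of an
independent Cauchy sample $(x_{n1}-x_{n2})/2$ with centre zero and unknown
scale. The failure is thus due entirely to the passage from the posterior to a
joint estimate.

The priors in \cite{Brand} are required to be everywhere positive, and may
depend on $N$. The failure persists for such priors on the unrestricted
parameter space.

\begin{cor}\label{C:full}
For Cauchy errors, any $J\ge2$ and any strict divergences $D_N$, there are a
$\gamma>0$ and proper priors with everywhere-positive densities on
$\Theta=(0,\infty)\times\setR^N$ such that, with probability bounded away from
zero for large $N$, no Bayes estimate of finite risk has
$\hat\sigma\le\sigma+\gamma$.
\end{cor}

\begin{proof}
Take the prior $h_N$ and the numbers $a,b$ from the first part of the last
proof, and let $Z=\{b\}\times[-J\omega^2,J\omega^2]^N$. Work with the
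unnormalised risk $\int D_N(f_\theta,f_{\theta'})f_\theta(x)h_N(\theta)\dd\theta$.
Raising a scale estimate below $1$ to $1$ lowers every $d_n$. So, almost surely
for large $N$, every estimate with scale at most $a$ and finite risk is improved
by some point of $Z$.

The improvement is at least the part that comes from $s>\varepsilon$. There the
loss falls by at least $\Phi(d^{\log a}(s,r))-\Phi(d^\varepsilon(s,r))>0$. At
each fixed value of $(s,\mu-\mu')$ with $e^s\in I$, the density
$f_\theta(x)h_N(\theta)$ has a positive minimum over central $\mu'$. The
improvement is therefore bounded below by some $\Delta_N(x)>0$ that does not
depend on the estimate.

The function $L(\theta)=\sup_{\theta'\in Z}D_N(f_\theta,f_{\theta'})$ is locally
bounded, since a strict $\Phi$ is finite and monotone. Choose an
everywhere-positive probability density $h'_N$ with $\int Lh'_N<\infty$. Then
$M_N(x)=\int L(\theta)f_\theta(x)h'_N(\theta)\dd\theta$ is finite for almost
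every $x$. Choose $e_N\to0$ so small that $e_NM_N(x)<(1-e_N)\Delta_N(x)$ with
probability tending to $1$. Under the prior $(1-e_N)h_N+e_Nh'_N$ the
improvement survives, and we may take $\gamma=(a-1)/2$.
\end{proof}

\section{Consistency under other error laws}

Throughout this section, $V=-\log p$. We first show that RKL can fail even when
the tails are light.

\begin{lemma}\label{L:laplace}
RKL does not solve $\text{NS}(p,J)$ for $p(z)=e^{-|z|}/2$ and any $J$.
\end{lemma}

\begin{proof}
Let $\sigma$ be uniform on $[1,2]$ and, independently, let the $\mu_n$ be
independent $\mathcal{N}(0,1)$. The loss per observation is
\[
\log\frac{\sigma}{\sigma'}-1+\frac{r_n+\sigma'e^{-r_n/\sigma'}}{\sigma},
\qquad r_n=|\mu_n-\mu'_n|.
\]
Its derivative in $\log\sigma'$ is
$-1+(\sigma'/\sigma)(1+r_n/\sigma')e^{-r_n/\sigma'}$.

Given $\sigma$ and $x$, the density of $\mu_n$ is a standard normal density
times a function whose logarithm is $J$-Lipschitz. Comparing any value of it with
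those on the adjacent unit interval in the direction of the origin shows that it
is at most $e^{J+1/2}$. Hence the conditional mean of
$(1+r_n/\sigma')e^{-r_n/\sigma'}$ is at most $1-c$, for some $c=c(J)\in(0,1)$.
The risk is thus decreasing in $\sigma'$ as long as
$(1-c)\sigma'\E(\boldsymbol{\sigma}^{-1}|x)<1$. By Lemma~\ref{L:post},
$\hat\sigma\ge\min\{2,\sigma/(1-c)\}-o(1)$ in probability.
\end{proof}

In a light tail, however, a change of scale eventually outweighs any change of
location, and a divergence can detect this.

\begin{defi}[Tail divergence]
Let $\alpha(P,Q)$ be the supremum of the orders $\alpha>1$ for which the R\'enyi
divergence $D_\alpha(P\|Q)$ is finite, or $1$ if there are none. With
$\text{TV}\in[0,1]$ the total variation distance, let
\[
D_{\text{tail}}(P,Q)\defeq\frac1{\alpha(P,Q)}+\frac1{\alpha(Q,P)}+\text{TV}(P,Q).
\]
\end{defi}

Each $D_\alpha$ obeys the data-processing inequality \cite{vEH}, so
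$D_{\text{tail}}$ is a divergence. It is bounded, vanishes only when $P=Q$, and
does not depend on $p$, $J$ or $N$.

\begin{thm}\label{T:light}
Suppose that $V$ is regularly varying with index $\beta>0$ at both $+\infty$ and
$-\infty$. Then $D_{\text{tail}}$ solves $\text{NS}(p,J)$ for every $J\ge2$.

More generally, take any $I$, and any sequence of posteriors under which
$\boldsymbol{\sigma}/\sigma_N\to1$ in probability for some numbers
$\sigma_N\in I$. Then Bayes estimates exist, and all satisfy
$\hat\sigma/\sigma_N\to1$.
\end{thm}

\begin{proof}
By the uniform convergence theorem for regularly varying functions \cite{BGT},
$V((y-m)/\sigma)\sim\sigma^{-\beta}V(y)$ as $|y|\to\infty$, for each fixed $m$.
Also, $V(y)\ge|y|^{\beta/2}$ for large $|y|$. The integral
$\int f_\theta^\alpha f_{\theta'}^{1-\alpha}$ is a product of $NJ$ integrals,
each with an integrand of the form
\[
\exp\left(-\left(\alpha\sigma^{-\beta}-(\alpha-1)\sigma'^{-\beta}+o(1)\right)V(y)\right).
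\]
It is finite if $\alpha\sigma^{-\beta}>(\alpha-1)\sigma'^{-\beta}$, and infinite
under the opposite strict inequality. Therefore
\[
D_{\text{tail}}(f_\theta,f_{\theta'})
=1-e^{-\beta|\log(\sigma'/\sigma)|}+\text{TV}(f_\theta,f_{\theta'}).
\]

The risk is continuous and below $2$. It tends to $2$ if $\sigma'$ tends to $0$
or $\infty$. If $\sigma'$ converges in $I$ and $|\mu'|\to\infty$, the last term
tends to $1$, which exceeds its value at any finite $\mu'$. So the minimum is
attained.

An estimate with scale $\sigma_N$ has risk at most $1+o(1)$. Fix $\gamma>0$. By
the first part of Lemma~\ref{L:post}, $\text{TV}(f_\theta,f_{\theta'})\to1$
uniformly over pairs with $|\log(\sigma'/\sigma)|\ge\gamma$. Hence estimates
with $|\log(\sigma'/\sigma_N)|\ge2\gamma$ have risk at least
$2-e^{-\beta\gamma}-o(1)$, uniformly, and are eventually not Bayes estimates.
This proves the second claim. The first follows by Lemma~\ref{L:post}, with
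$\sigma_N$ the point of $I$ nearest to $\tilde\sigma$.
\end{proof}

For polynomial tails all R\'enyi divergences are finite, and we use instead
Thompson's metric \cite{Thompson},
\[
D_{\text{T}}(P,Q)\defeq\inf\{c\ge0:e^{-c}Q\le P\le e^cQ\}.
\]
Markov kernels preserve these inequalities, so $D_{\text{T}}$ is a divergence.
It succeeds when it has a corner at $\sigma'=\sigma$.

\begin{thm}\label{T:heavy}
Suppose that $V$ is even and continuously differentiable, and that $zV'(z)$
tends to a finite limit greater than $1$ as $z\to\infty$. Suppose also that $V'$
attains its maximum at a unique point $z_*$, and that $z_*V'(z_*)\ne1$. Then
$D_{\text{T}}$ solves $\text{NS}(p,J)$ for all sufficiently large $J$.
\end{thm}

\begin{proof}
Let $\ell(\theta,\theta')=D_{\text{T}}(f_\theta,f_{\theta'})/(NJ)$, which is a
metric. If $f_n$ and $f'_n$ are the densities of $x_{n1}$ under $\theta$ and
$\theta'$, then
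\begin{equation}\label{Eq:ell}
\ell(\theta,\theta')=\max\left\{\frac1N\sum_n\sup\log\frac{f'_n}{f_n},\
\frac1N\sum_n\sup\log\frac{f_n}{f'_n}\right\}.
\end{equation}
Put $\tau=\log(\sigma'/\sigma)$ and $\delta_n=(\mu'_n-\mu_n)/\sigma$. Comparing
the maxima of $f_n$ and $f'_n$ shows that $\ell\ge|\tau|$.

When $\tau=0$, both suprema equal $M(\delta_n)$, where
$M(\delta)=\sup_z[V(z+\delta)-V(z)]$. This function is even, continuous, positive
for $\delta\ne0$, and tends to infinity with $|\delta|$. It is at most
$V'(z_*)|\delta|$. Since $V'$ vanishes at infinity, the suprema are attained.
By the mean value theorem and the uniqueness of $z_*$, they are attained at
points $\mu'_n+\sigma z$ with $|z|\to|z_*|$ as $\delta_n\to0$. (For $\delta_n=0$,
take $z=z_*$.)

Changing the scale of $f'_n$ from $\sigma$ to $\sigma e^\tau$ changes
$\log f'_n(\mu'_n+\sigma z)$ by
\[
\int_0^\tau\varphi(ze^{-u})\dd u,\qquad\varphi(z)\defeq zV'(z)-1.
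\]
The function $\varphi$ is even and continuous, $|\varphi|\le C_1$ for some
$C_1$, and $c\defeq\varphi(z_*)\ne0$. In particular, a change of scale alone is
a move of $\ell$-length at most $C_1|\tau|$. Also, there is a $\gamma>0$ such
that, if $|\tau|\le\gamma$ and $|\delta_n|\le\gamma$, then at the maximising
points above the integral is within $|c\tau|/2$ of $c\tau$.

Let $|\tau|\le\gamma$. Use the first sum in \eqref{Eq:ell} if $c\tau\ge0$, and
the second otherwise. Its $n$th term is at least $M(\delta_n)+|c\tau|/2$ if
$|\delta_n|\le\gamma$, and at least $M(\delta_n)-C_1|\tau|$ in any case. As $M$
is bounded away from zero on $|\delta|>\gamma$, there is a $C_2$, depending only
on $p$, such that
\begin{equation}\label{Eq:corner}
\ell(\theta,\theta')\ge\ell_0+|\tau|\left(|c|/2-C_2\ell_0\right),\qquad
\ell_0=\ell((\sigma,\mu),(\sigma,\mu')).
\end{equation}

Now take $I$ and the priors as in Definition~\ref{D:solve}, and replace
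$\tilde\sigma$ by the nearest point of $I$. Below, $o(1)$ denotes convergence to
zero in probability. Let $R$ be the risk for $\ell$, and put
$\tilde R(\theta')=\E(\ell((\tilde\sigma,\boldsymbol{\mu}),\theta')|x)$. By the
triangle inequality, Lemma~\ref{L:post} and compactness of $I$,
\[
\sup_{\theta'}|R(\theta')-\tilde R(\theta')|
\le C_1\E\left(|\log(\boldsymbol{\sigma}/\tilde\sigma)|\,\middle|\,x\right)=o(1).
\]

Let $\zeta_J$ be the median of $J$ independent errors, and $m_J=\E M(\zeta_J)$.
For $y>0$ and $\pi_y=\Pr(z_{11}>y)<1/2$, Chernoff's bound gives
$\Pr(|\zeta_J|>y)\le2(4\pi_y(1-\pi_y))^{J/2}$. Since $\pi_y$ decays at least
like a power of $y$, we get $\E|\zeta_J|\to0$, and hence $m_J\to0$, as
$J\to\infty$. Fix any $J$ so large that
\[
m_J<\gamma,\qquad C_2(1+C_1)m_J<|c|/4.
\]

By the law of large numbers in $L^1$, the estimate made of $\tilde\sigma$ and the
$N$ sample medians has risk at most $m_J+o(1)$. The risk is thus almost surely
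finite. It is continuous and tends to infinity with $|\mu'|$, so Bayes estimates
exist. Let $\hat\theta=(\tilde\sigma e^\tau,\hat\mu)$ be any of them. Then
\[
|\tau|\le\tilde R(\hat\theta)\le m_J+o(1),\qquad
u\defeq\tilde R(\tilde\sigma,\hat\mu)\le(1+C_1)m_J+o(1).
\]
With probability tending to $1$, \eqref{Eq:corner} and the optimality of
$\hat\theta$ now give
\[
u+|c\tau|/4\le\tilde R(\hat\theta)\le u+o(1).
\]
Hence $\tau=o(1)$, uniformly over Bayes estimates.
\end{proof}

\begin{cor}
Let $p$ be Student's density with $\nu>0$ degrees of freedom. If $\nu\ne1$, a
divergence solves $\text{NS}(p,J)$ for all sufficiently large $J$. If $\nu=1$,
no sequence of divergences solves it for any $J$.
\end{cor}

\begin{proof}
Up to scaling and an additive constant, $V(z)=\frac{\nu+1}2\log(1+z^2)$. So
$z_*=1$ and $z_*V'(z_*)=(\nu+1)/2$. Apply Theorem~\ref{T:heavy} and
Corollary~\ref{C:none}.
\end{proof}

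\section{Conclusions and future research}

Whether the Neyman-Scott problem can be solved by minimising an expected
divergence depends on the error law. The tail divergence solves it for a class
that includes the normal law and laws where RKL fails. Thompson's metric solves
it for many heavy-tailed laws, given enough observations per location. For the
Cauchy law, the data-processing inequality alone forces the scale to be
overestimated under suitable priors. There is therefore no divergence that
solves the problem in general.

Our negative result does not cover invariant methods of other kinds, such as
MML, or losses that violate data processing. It also leaves two questions open.
First, the single prior of Theorem~\ref{T:cauchy} bounds the scale from below,
while the everywhere-positive priors of Corollary~\ref{C:full} depend on the
divergence. We do not know whether one everywhere-positive prior on
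$(0,\infty)\times\setR^N$ defeats all divergences. Second, for Student errors
with $\nu$ close to $1$, we do not know how many observations per location a
solution requires, or whether this number must diverge as $\nu\to1$.

\end{document}
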